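# A SHORT PROOF THAT THE CONTAINING ELLIPSOIDS SHRINK IN THE PATH-FOLLOWING ALGORITHM

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Ye and Todd on the primal-dual path-following algorithm for convex quadratic programming. When the algorithm starts from a strictly feasible, approximately centered point, its iterates define ellipsoids that contain every optimal pair of primal and dual slack vectors and whose volumes shrink at the ratio $2^{-\Omega(\sqrt n)}$. One bound on the error of the Newton step gives feasibility, centering and shrinking, and the only estimate needed for the logarithm is $\ln u\le u-1$. With the original parameter $\alpha=\frac15$, the ratio obtained is $\exp(\frac1{16}-\frac15\sqrt n)$, in comparison to the original $\exp(-\frac1{10}\sqrt n)$. An example shows that the coefficient $\frac15$ cannot be increased.

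*Key words:* Convex quadratic programming, path-following algorithm, potential function, containing ellipsoids.

## 1. Introduction

After Karmarkar's algorithm [1] appeared, Todd [8] and Ye [11] related it to a sequence of ellipsoids containing the optimal dual solutions. Kojima, Mizuno and Yoshise [2], Monteiro and Adler [7] and Ye [10] analyzed the primal-dual path-following algorithm for convex quadratic programming and monotone complementarity problems. Ye and Todd [12] then constructed containing ellipsoids for this algorithm and proved that their logarithmic volume falls by at least $\frac1{10}\sqrt n$ per iteration. Their proof rests on two lemmas, for whose proofs they refer to [2, 7, 10]. The lemmas bound the relative length of the step, the new duality gap and the new distance from the center. The last two bounds are then combined with a second-order inequality for the logarithm.

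Short proofs are known for the part of the theorem that keeps the iterates feasible and centered. Mizuno, Todd and Ye [6] bound the error of the Newton step by separating its positive and negative components; see also Wright [9, Lemmas 5.3 and 5.4]. Mehlhorn and Saxena [5] treat linear programming. They include an argument of Karrenbauer based on the $L_1$ norm, and they obtain positivity from the signs of a sum and a product [5, Lemma 1 and Claim 5]. Lee and Vempala [3] give another brief analysis for linear programming, and Ma, Végh and Vladu [4] give one for a modified Newton step. These arguments do not estimate the volumes. If they are used in place of the two lemmas, the second-order argument of [12] still has to follow.

In this paper, we remove that second stage. We show that the change in logarithmic volume is at most $-\frac15\sqrt n$ plus twice the sum of the *positive* components of the relative Newton error. This sum is the quantity that the usual centering argument already bounds. The volume estimate therefore needs no second-order inequality for the logarithm, and it uses neither a separate bound on the new gap nor the centering of the new iterate. No bound on the length of the step is needed anywhere.

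Our contribution is this direct estimate, (11) below. Lemma 1 and the feasibility and centering arguments adapt the ideas just credited, and the containment argument in Section 3 is that of [12]. All of them are proved in full, so Theorems 1 and 2 of [12] are recovered without quoting any lemma.

## 2. Path-following steps for convex quadratic programming

Let $Q\in\mathbb R^{n\times n}$ be symmetric and positive semi-definite, and let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We consider

$$\text{QP:}\qquad \text{minimize}\quad \tfrac12x^{\mathrm T}Qx+c^{\mathrm T}x\qquad\text{subject to}\quad Ax=b,\ x\ge0 .$$

A primal vector $x$, a multiplier $y$ and a dual slack vector $s$ are linked by

$$Ax=b,\qquad s=Qx+c-A^{\mathrm T}y. \tag{1}$$

As in [12], a pair $(x^*,s^*)$ is *optimal* if it satisfies the Kuhn–Tucker conditions: (1) holds for some $y^*$, both vectors are nonnegative, and $(x^*)^{\mathrm T}s^*=0$. If $(x,y,s)$ and $(x',y',s')$ both satisfy (1), then $A(x-x')=0$, and so

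$$(x-x')^{\mathrm T}(s-s')=(x-x')^{\mathrm T}Q(x-x')\ge0. \tag{2}$$

We write $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $e=(1,\dots,1)^{\mathrm T}$. The norm $\|\cdot\|$ is Euclidean, and $z^k=(x^k)^{\mathrm T}s^k/n$. The algorithm is the one studied in [12].

**Algorithm.** Fix $\alpha=\frac15$ and $\varepsilon>0$. Start from a solution $(x^0,y^0,s^0)$ of (1) with $x^0>0$, $s^0>0$ and $\|X^0s^0-z^0e\|\le\alpha z^0$. For $k=0,1,\dots$, as long as $z^k\ge\varepsilon$:

put $\lambda=(1-\alpha/\sqrt n)z^k$ and solve

$$\begin{pmatrix}Q+(X^k)^{-1}S^k&-A^{\mathrm T}\\ A&0\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta y\end{pmatrix}=\begin{pmatrix}\lambda(X^k)^{-1}e-s^k\\0\end{pmatrix}; \tag{3}$$

put $\Delta s=Q\Delta x-A^{\mathrm T}\Delta y$ and $(x^{k+1},y^{k+1},s^{k+1})=(x^k,y^k,s^k)+(\Delta x,\Delta y,\Delta s)$.

When $x^k,s^k>0$, system (3) is the optimality condition for minimizing a strictly convex quadratic over the null space of $A$, so it has a solution. Each step preserves (1).

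Progress is measured by the potential function of [12],

$$\phi(x,s)=2n\ln(x^{\mathrm T}s)-\sum_{i=1}^n\ln(x_is_i).$$

**Theorem 1.** *For every $n\ge1$, each iterate of the algorithm satisfies*

$$Ax^k=b,\quad x^k>0,\qquad s^k=Qx^k+c-A^{\mathrm T}y^k>0, \tag{4}$$

$$\|X^ks^k-z^ke\|\le\alpha z^k, \tag{5}$$

*and each step satisfies*

$$\phi(x^{k+1},s^{k+1})-\phi(x^k,s^k)\le-\tfrac15\sqrt n+\tfrac1{16}\le-\tfrac1{10}\sqrt n. \tag{6}$$

The proof is by induction on $k$. To describe one step, we drop the superscript $k$ and write $+$ for $k+1$. Let

$$w_i=x_is_i,\qquad t_i=\Delta x_i\Delta s_i/\lambda,\qquad \bar t=\frac1n\sum_i t_i .$$

The first block of (3), multiplied by $X$, reads

$$s_i\Delta x_i+x_i\Delta s_i=\lambda-w_i. \tag{7}$$

Hence

$$x_i^+s_i^+=\lambda(1+t_i)\qquad\text{and}\qquad z^+=\lambda(1+\bar t). \tag{8}$$

Thus $t$ is the relative error with which the step reaches its target $\lambda e$. The next lemma contains all that we need to know about it.

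**Lemma 1.** *If* (4) *and* (5) *hold, then*

$$\bar t\ge0\qquad\text{and}\qquad\sum_i(t_i+|t_i|)\le\tfrac1{16}.$$

**Proof.** By (2), $n\lambda\bar t=\Delta x^{\mathrm T}\Delta s\ge0$. By (7) and the inequality $4uv\le(u+v)^2$,

$$4\lambda w_it_i=4(s_i\Delta x_i)(x_i\Delta s_i)\le(\lambda-w_i)^2 .$$

We have $\lambda\ge\frac45z$ by definition and $w_i\ge\frac45z$ by (5). Therefore

$$t_i+|t_i|=2\max(t_i,0)\le\frac{25}{32z^2}(\lambda-w_i)^2. \tag{9}$$

Since $z$ is the mean of the $w_i$,

$$\sum_i(\lambda-w_i)^2=n(\lambda-z)^2+\|Xs-ze\|^2\le\tfrac2{25}z^2 .$$

Summing (9) over $i$ finishes the proof. □

**Proof of Theorem 1.** Conditions (4) and (5) hold at the start. Suppose that they hold for $k$. Lemma 1 gives

$$\|t\|\le\sum_i|t_i|\le\sum_i(t_i+|t_i|)\le\tfrac1{16}. \tag{10}$$

By (7) and (8), the two numbers $s_ix_i^+$ and $x_is_i^+$ have sum $\lambda+w_i>0$ and product $\lambda w_i(1+t_i)>0$. Both are therefore positive, which proves (4) for $k+1$.

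Subtracting the mean from a vector does not increase its norm, and $\lambda\le z^+$ because $\bar t\ge0$. Hence

$$\|X^+s^+-z^+e\|=\lambda\|t-\bar te\|\le\lambda\|t\|\le\tfrac1{16}z^+,$$

which proves (5) for $k+1$.

For (6), substitute (8) into $\phi$ and apply $\ln u\le u-1$ to every logarithm:

$$\begin{aligned}
\phi(x^+,s^+)-\phi(x,s)
&=n\ln\frac\lambda z+\sum_i\ln\frac{w_i}z+2n\ln(1+\bar t)+\sum_i\ln\frac1{1+t_i}\\
&\le-\tfrac15\sqrt n+0+2\sum_it_i-\sum_i\frac{t_i}{1+t_i}\\
&=-\tfrac15\sqrt n+\sum_i\Big(t_i+\frac{t_i^2}{1+t_i}\Big)\\
&\le-\tfrac15\sqrt n+\sum_i(t_i+|t_i|).
\end{aligned} \tag{11}$$

The last line uses $|t_i|\le1+t_i$, which follows from (10). By Lemma 1, the final sum is at most $\frac1{16}$, and $\frac1{16}\le\frac1{10}\sqrt n$. □

The reduction of the duality gap was not needed, but it also follows. Lemma 1 gives $2n\bar t\le\frac1{16}$, so by (8)

$$z^{k+1}\le\Big(1-\frac1{5\sqrt n}+\frac1{32n}\Big)z^k\le\Big(1-\frac1{6\sqrt n}\Big)z^k .$$

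## 3. Containing ellipsoids and their volumes

The ellipsoids of Ye and Todd are

$$E^k=\{(x,s)\in\mathbb R^{2n}:\ \|S^kx\|^2+\|X^ks\|^2\le((x^k)^{\mathrm T}s^k)^2\}.$$

Let $(x^*,s^*)$ be optimal. Applying (2) to this pair and the $k$th iterate, and using $(x^*)^{\mathrm T}s^*=0$, we get

$$(s^k)^{\mathrm T}x^*+(x^k)^{\mathrm T}s^*\le(x^k)^{\mathrm T}s^k .$$

The left side is the sum of the $2n$ components of $(S^kx^*,X^ks^*)$. These components are nonnegative by (4), so their sum is at least the Euclidean norm of that vector. Hence $(x^*,s^*)\in E^k$.

The semi-axes of $E^k$ are the $2n$ numbers $(x^k)^{\mathrm T}s^k/s_i^k$ and $(x^k)^{\mathrm T}s^k/x_i^k$. Their product is $\exp\phi(x^k,s^k)$. Writing $V$ for volume and $\gamma$ for the volume of the unit ball of $\mathbb R^{2n}$, we have

$$V(E^k)=\gamma\exp\phi(x^k,s^k).$$

Together with (6), this proves the containing and shrinking theorem.

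**Theorem 2.** *Each ellipsoid $E^k$ generated by the algorithm contains every optimal pair $(x^*,s^*)$, and each step satisfies*

$$\frac{V(E^{k+1})}{V(E^k)}\le\exp\big(\tfrac1{16}-\tfrac15\sqrt n\big)\le\exp\big(-\tfrac1{10}\sqrt n\big)=2^{-\Omega(\sqrt n)}.\qquad\square$$

## 4. An example to test the shrinking ratio

Little is lost by estimating the logarithms only to first order. Take $Q=0$, $A=0$, $b=0$ and $c=e$, and start from $x^0=s^0=e$, $y^0=0$. At every step $\Delta s=0$, so $t=0$, and (8) gives $s^k=e$ and $x^k=z^ke$ for all $k$. Only the first term in the first line of (11) remains. With $a=1/(5\sqrt n)\le\frac15$,

$$\ln\frac{V(E^{k+1})}{V(E^k)}=n\ln(1-a)\ge-\frac{na}{1-a}=-na-\frac{na^2}{1-a}\ge-\tfrac15\sqrt n-\tfrac1{20}.$$

For this algorithm, the first bound in Theorem 2 is therefore within a factor $\exp(\frac9{80})$ of the worst case, for every $n$.
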